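# An exact map between two types of criticality in Gaussian random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks can become critical through mean excitation, which produces avalanches, or through heterogeneity, which produces widely dispersed covariances. We show that a mean-field equation gives the index-weighted law of a network's fixed points exactly, at any size, if neurons draw their incoming weights independently of one another and receive independent Gaussian noise. For independent centered Gaussian weights with arbitrary variances, this equation maps the second type of criticality onto the first. Under a coupling, the squared zero-frequency activity of the linear network equals the rates of an excitatory branching network with random gains, whenever the latter is subcritical. We apply the map to a two-dimensional sheet of $N$ neurons in columns of size $K\to\infty$, with $K^A\le N\le e^K$ for an absolute constant $A$. The sheet loses stability at a distance $\epsilon$ of order $\log N/K$ before the mean-field critical point. For $\epsilon$ above a constant multiple of this scale, we determine the dispersion of covariances in a single realization. Its range grows as $\epsilon^{-1/2}$, provided also $\log K/K\ll\epsilon\ll1$.

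---

Recurrent networks can reach the limit of stability along two routes. If excitatory feedback almost cancels the leak, activity spreads in avalanches [1], and the critical point is set by the Perron eigenvalue of a nonnegative matrix [2]. If the weights are heterogeneous, the bulk of the spectrum approaches the critical line and the network reaches the edge of chaos [3]. Dahmen, Grün, Diesmann and Helias [4] inferred from the dispersion of pairwise covariances that motor cortex takes the second route. They attribute the two types of criticality to separate mechanisms.

Their theory concerns the zero-frequency activity $X$ of the linearized network in one trial, and its covariance $c$ across trials:

$$X=(1-W)^{-1}\xi,\qquad c=(1-W)^{-1}\,\mathrm{diag}(D)\,(1-W^{\mathrm T})^{-1}.\tag{1}$$

Throughout, $W$ is a real $N\times N$ matrix. The inputs $\xi_i\sim\mathcal N(0,D_i)$, with $D_i>0$, are independent of each other and of $W$. The network is stable if all eigenvalues of $W$ have real part below one, and $\rho$ denotes the spectral radius.

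In [4] the law of $X$ is averaged over $W$ by neglecting fluctuations of $\det(1-W)$ and taking a saddle point. The same method predicts that short-range connections produce long-range dispersion near the critical point [5, 6]. Saddle points, however, are least reliable near a critical point and in low dimension. They do not tell us how close to criticality a cortical sheet can come, or whether the predicted covariances survive there. We answer both questions for a Gaussian sheet by performing the average exactly.

The first step also applies to nonlinear neurons. Let $\phi\in C^1(\mathbb R)$ act entrywise, and give each fixed point of $x=W\phi(x)+\xi$ the index $\mathrm{ind}(x)=\operatorname{sgn}\det(1-W\,\mathrm{diag}\,\phi'(x))$. Mean-field theory treats the activity as if it were independent of the weights. It therefore uses only the functions

$$F_i(x)=\mathbb P\Big(\xi_i+\sum_jW_{ij}\phi(x_j)\le x_i\Big),\qquad J(x)=\det\nabla F(x),\tag{2}$$

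in which $x$ is held fixed.

**Theorem 1.** *Let the rows of $W$ be independent, with integrable entries, and let $U$ be uniform on $(0,1)^N$. For every bounded Borel function $f$ with compact support,*

$$\mathbb E\sum_{x=W\phi(x)+\xi}\mathrm{ind}(x)f(x)=\int fJ\,dx=\mathbb E\sum_{F(y)=U}\operatorname{sgn}J(y)\,f(y).\tag{3}$$

*If $\phi(x)=x$ and $1-W$ is almost surely invertible, the disorder-averaged density $p_X$ of $X$ satisfies*

$$p_X\ge|J|,\qquad \int|p_X-J|\,dx=2\,\mathbb P\big(\det(1-W)<0\big).\tag{4}$$

A stable network has a positive determinant, so the error in Eq. (4) is at most twice the probability of instability. Weights within a row may be dependent. Sparseness, fixed in-degree, excitatory and inhibitory cell types, and distance dependence are all allowed.

For independent Gaussian weights with means $\mu_{ij}$ and variances $S_{ij}$, the equation $F(y)=U$ becomes

$$y_i=\sum_j\mu_{ij}\phi(y_j)+g_i\sqrt{D_i+\sum_jS_{ij}\phi(y_j)^2},\tag{5}$$

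with independent standard Gaussians $g_i$. The homogeneous linear model of [4] has $\mu_{ij}$ constant and nonpositive, $S_{ij}=\lambda^2/N$ with $0<\lambda<1$, and $D_i=D$. In this case Eq. (5) has the solution

$$Y=z\sqrt{\frac{D}{1-\lambda^2|z|^2/N}},\qquad z=(1-\mu)^{-1}g.\tag{6}$$

It can be coupled to equal $X$, except with probability at most $e^{-N(1-\lambda^2)^2/4}$.

The mechanism behind Theorem 1 is elementary and has precedents. For one linear neuron it is the Geary–Hinkley transformation of a ratio of Gaussians [7]. Signed counts of solutions appear in the work of Parisi and Sourlas [8], and expected signed intersections of independent hypersurfaces are known to multiply [9]. Its value here is that Eq. (5) can be solved for every variance profile when $\mu=0$.

To see this, define the gains $\Gamma=\mathrm{diag}(g_i^2)$ and put

$$B=\Gamma S,\qquad u=(1-B)^{-1}\Gamma D.\tag{7}$$

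This is a purely excitatory network. Neuron $i$ fires spontaneously at rate $g_i^2D_i$, and a spike of neuron $j$ triggers on average $B_{ij}$ spikes of neuron $i$. For $\rho(B)<1$ the stationary rates are $u$. Avalanches become critical at $\rho(B)=1$.

**Theorem 2.** *Let $W_{ij}\sim\mathcal N(0,S_{ij})$ be independent, with arbitrary $N$ and $S_{ij}\ge0$.*

*(i) There is a coupling of $(W,\xi)$ with $g$ such that, whenever $\rho(B)<1$,*

$$X_i=\operatorname{sgn}(g_i)\sqrt{u_i}\quad\text{for all }i.\tag{8}$$

*Moreover,*

$$\mathbb P\big(\det(1-W)<0\big)=\tfrac12\,\mathbb P\big(\rho(B)\ge1\big).\tag{9}$$

*(ii) Suppose $\phi(x)^2=\psi(x^2)$, where $\psi$ is bounded, nondecreasing, concave and $C^1$, as for $\phi=\tanh$. Then $u=\Gamma(D+S\psi(u))$ almost surely has a unique positive solution, and Eq. (3) equals $\mathbb Ef(\operatorname{sgn}(g)\sqrt u)$.*

For networks without loops, Eq. (8) is the familiar correspondence between random coefficients and conditionally heteroscedastic time series [10]. The linear, centered case of Eq. (5) has also been studied as a statistical model in its own right [11]. Theorem 2 shows that the correspondence survives arbitrary recurrence, although the activity then depends on the very weights that transmit it. Related finite-size formulas are known for matrices with identically distributed entries [12, 13].

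The map also controls the dispersion of covariances. Moments of $c$ are in general infinite, because of rare, nearly singular networks. We therefore expand $c$ in powers of $W$ and $u$ in powers of $B$, and average term by term. The *order* of a term is its degree in $S$, and $\preceq$ means inequality at every order.

**Theorem 3.** *For the weights of Theorem 2, the formal series satisfy*

$$\mathbb Ec_{ii}=\mathbb Eu_i,\qquad \mathbb E[c_{ii}c_{jj}+2c_{ij}^2]=\mathbb E[u_iu_j],\qquad \Theta_{ij}\preceq\mathbb Ec_{ij}^2\preceq\tfrac12\operatorname{Cov}(u_i,u_j),\tag{10}$$

*where $\Theta=(1-S)^{-1}\mathrm{diag}(d_i^2)(1-S^{\mathrm T})^{-1}$ and $d=(1-S)^{-1}D$.*

Off the diagonal, $\Theta$ is the saddle-point prediction [4–6]. It is also what the upper bound becomes when $u$ is linearized in the gains around $\Gamma=1$. Testing the prediction thus reduces to a question about the excitatory network.

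We carry out this test for a sheet. Place a column of $K$ neurons at each site of $(\mathbb Z/L\mathbb Z)^2$, so that $N=KL^2$. Let $D_i=1$, and let the weights be independent centered Gaussians with

$$S_{ij}=\frac{\lambda^2}{5K}\quad\text{if the columns of $i$ and $j$ are equal or adjacent,}$$

and $S_{ij}=0$ otherwise. The distance to the mean-field critical point is $\epsilon=1-\lambda^2$. Let $p$ be the transition matrix of the walk that chooses uniformly among these five columns, and let $p_n(r)$ be its probability of displacement $r$ after $n$ steps.

In a single realization of $W$, write $\bar c$ for the average of the $c_{ii}$. Write $\overline{c^2}(r)$ for the average of $c_{ij}^2$ over all pairs whose columns differ by $r$.

**Theorem 4.** *There are absolute constants $A$, $C$ and $0<\alpha_-<\alpha_+$ with the following property. Let $K\to\infty$ with $K^A\le N\le e^K$. The parameters $\lambda\in(0,1)$ and $r\ne0$ may depend on $K$.*

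*(i) If $\epsilon\ge\alpha_+\log N/K$, then with probability tending to one, $\rho(W)<1$ and*

$$\Big|\bar c-\frac1\epsilon\Big|\le\frac{C\log K}{K\epsilon^2},\qquad \Big|\overline{c^2}(r)-\frac1{K\epsilon^2}\sum_{n\ge0}(n+1)\lambda^{2n}p_n(r)\Big|\le\frac{C\log K}{K^2\epsilon^4}.\tag{11}$$

*(ii) If $\epsilon\le\alpha_-\log N/K$, then with probability tending to one, $W$ has an eigenvalue with real part greater than one.*

The closest rigorous result we know is Han's bound for general variance profiles [14]. It guarantees stability of this sheet when $\epsilon$ exceeds a multiple of $\sqrt{\log N/K}$. Theorem 4 shows that the true scale is the square of this quantity.

In case (i), suppose further that $\epsilon\to0$, $K\epsilon/\log K\to\infty$ and $\sqrt\epsilon\,r\to x\in\mathbb R^2$. The normalized width, defined by $\Delta^2(r)=\overline{c^2}(r)/\bar c^{\,2}$, then satisfies

$$K\epsilon\,\Delta^2(r)\longrightarrow\frac5{4\pi}\int_0^\infty e^{-\tau-5|x|^2/(4\tau)}\,d\tau\quad\text{in probability.}\tag{12}$$

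Short-range connections therefore do produce long-range dispersion. The length $\epsilon^{-1/2}$ reaches the order of $\sqrt{K/\log N}$ columns before stability is lost. For nearby pairs, Eq. (12) gives $\epsilon\approx5/(4\pi K\Delta^2)$. The homogeneous theory [4] gives $\epsilon\approx1/(\sqrt N\Delta)$ instead, so in a sheet the column size replaces the unknown network size and the exponent changes.

The map also suggests why stability ends early. Let $V_a$ and $P_a$ be the averages of $g_i^2$ and $X_i^2$ over column $a$. Whenever Eq. (8) holds,

$$(V^{-1}-\lambda^2p)\,P=\mathbf 1,$$

where $V=\mathrm{diag}(V_a)$. The local power is thus the localization landscape [15] of an Anderson Hamiltonian. The spectral edge of such an operator is set by rare patches, and in the two-dimensional continuum it shifts logarithmically with the volume [16].

These results concern zero frequency, and Theorems 2–4 assume centered Gaussian weights. We do not determine a sharp constant between $\alpha_-$ and $\alpha_+$. Within these limits, the two types of criticality obey one equation, which governs the rates in one case and the squared fluctuations in the other.

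# Supplementary Materials

## 1. Exact mean-field theory at finite size

### 1.1 Disorder-averaged law of fixed points

We use the area formula [17]: for a $C^1$ map $T:\mathbb R^N\to\mathbb R^N$ and a Borel function $h\ge0$,

$$\int h\,|\det\nabla T|\,dx=\int\sum_{T(x)=v}h(x)\,dv.\tag{S1}$$

Let $\Phi_i$ be the distribution function of $\xi_i$, and set

$$H_i(x)=\Phi_i\Big(x_i-\sum_jW_{ij}\phi(x_j)\Big),\qquad U_i=\Phi_i(\xi_i).$$

Then $U$ is uniform and independent of $W$, the fixed points are the solutions of $H(x)=U$, and $F=\mathbb EH$. The matrix $\nabla H$ is a positive diagonal matrix times $1-W\,\mathrm{diag}\,\phi'(x)$. Applying Eq. (S1) to the positive and negative parts of $f\operatorname{sgn}\det\nabla H$ gives

$$\mathbb E_\xi\sum_x\mathrm{ind}(x)f(x)=\int f\det\nabla H\,dx.$$

On compact sets, row $i$ of $\nabla H$ is bounded by a constant times $1+\sum_j|W_{ij}|$. These bounds are independent and integrable, so $F$ is $C^1$ and Fubini's theorem applies. The determinant is linear in each row, and the rows are independent. Hence

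$$\mathbb E\det\nabla H=\det\mathbb E\nabla H=J.$$

This proves the first equality in Eq. (3). The second is Eq. (S1) applied to $F$.

In the linear case, $|\det\nabla H|$ is the density of $X$ given $W$, and $\det\nabla H$ has the sign of $\det(1-W)$. Therefore $p_X=\mathbb E|\det\nabla H|\ge|J|$ and

$$\int J\,dx=\mathbb E\operatorname{sgn}\det(1-W).\tag{S2}$$

Together these give Eq. (4) and complete the proof of Theorem 1. ∎

### 1.2 Coupling to the mean-field solution

Remain in the linear case. Suppose $Y$ is a measurable function of $U$ that solves $F(Y)=U$ on an event $\mathcal E$. By Eqs. (S1) and (4),

$$\mathbb P(Y\in dx,\ \mathcal E)\le|J|\,dx\le p_X\,dx.$$

Set $X=Y$ on $\mathcal E$, and otherwise draw $X$ from the normalized remainder of $p_X\,dx$. Then draw $W$ from its conditional law given $X$, and put $\xi=(1-W)X$. This is a coupling with $X=Y$ on $\mathcal E$.

For Gaussian weights, $\det(1-W)$ is a polynomial in the random entries. It is not identically zero in the homogeneous model or when $\mu=0$, so it is almost surely nonzero in both cases. The input in Eq. (2) is Gaussian, and taking $g_i$ to be the standard normal quantile of $U_i$ gives Eq. (5).

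Substitution shows that Eq. (6) solves Eq. (5) when $\lambda^2|z|^2<N$. Since $|z|\le|g|$, Chernoff's bound shows that this condition fails with probability at most

$$\exp\Big[-\frac N2\big(\lambda^{-2}-1+\log\lambda^2\big)\Big]\le e^{-N(1-\lambda^2)^2/4}.$$

### 1.3 Mapping to an excitatory network

We prove both parts of Theorem 2 together, taking $\psi(u)=u$ in the linear case. Almost surely every $g_i$ is nonzero. For $\mu=0$, the solutions of Eq. (5) are then exactly the vectors $y=\operatorname{sgn}(g)\sqrt u$ with

$$u=\Gamma\big(D+S\psi(u)\big),\qquad u>0.\tag{S3}$$

Vector inequalities are entrywise. Recall that a nonnegative matrix $B'$ with $B'u<u$ for some $u>0$ has $\rho(B')<1$.

*Uniqueness.* Let $u$ and $u'$ be solutions with $b=\max_iu_i'/u_i>1$. Monotonicity and concavity give $\psi(u')\le b\,\psi(u)$. Since $\Gamma D>0$, it follows that $u'<bu$, a contradiction. Exchanging $u$ and $u'$ shows that they are equal.

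*Existence.* For bounded $\psi$, iterating Eq. (S3) from zero converges monotonically to a solution. In the linear case, a solution satisfies $Bu<u$, so $\rho(B)<1$. Conversely, if $\rho(B)<1$, Eq. (7) is a solution.

*Index.* Write $v=D+S\psi(y^2)$, so that Eq. (5) reads $g_i=y_i/\sqrt{v_i}$. Then

$$\frac{\partial g_i}{\partial y_j}=\frac1{\sqrt{v_i}}\Big(\delta_{ij}-\frac{y_i}{v_i}S_{ij}\psi'(u_j)\,y_j\Big).$$

By cyclic invariance, $J(y)$ has the sign of $\det(1-B')$, where $B'=\Gamma S\,\mathrm{diag}\,\psi'(u)$. Concavity gives $B'u\le\Gamma S\psi(u)<u$. Hence $\rho(B')<1$ and $J(y)>0$.

Part (ii) now follows from Eq. (3), and Eq. (8) follows from Section 1.2. In the linear case, Eq. (S1) gives $\int J\,dx=\mathbb P(\rho(B)<1)$. Comparing with Eq. (S2) proves Eq. (9). ∎

## 2. Moments of the covariances

### 2.1 Equality of the expansions

We claim that, for every polynomial $f$,

$$\mathbb Ef(X_1^2,\dots,X_N^2)=\mathbb Ef(u)\quad\text{at every order.}\tag{S4}$$

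Fix $N$ and $S$. Replace $W$ by $sW$ and $B$ by $s^2B$, call the resulting vectors $X_s$ and $u_s$, and let $s\downarrow0$. Put $f_s(v)=f(v)\mathbf 1\{\sum_iv_i\le s^{-2}\}$ for $v\ge0$. This function is bounded by a power of $1/s$.

The probability that $\rho(s^2B)\ge1$ vanishes faster than any power of $s$. By Eq. (8), so does

$$\mathbb Ef_s(X_s^2)-\mathbb E\big[f_s(u_s);\ \rho(s^2B)<1\big].$$

On the event that $\|W\|$ and $|\xi|$ are at most $1/(2s)$, the cutoff is inactive. There $f(X_s^2)$ differs from its Taylor polynomial of degree $k$ by at most $s^{k+1}$ times a polynomial in $\|W\|$ and $|\xi|$. The probability of the complementary event vanishes faster than any power of $s$. The termwise averaged series is therefore the asymptotic expansion of $\mathbb Ef_s(X_s^2)$.

The same argument applies to $u_s$, on the event that $\|B\|$ and $|\Gamma D|$ are at most $1/s$. Uniqueness of asymptotic expansions proves Eq. (S4).

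Given $W$, the vector $X$ is Gaussian with covariance $c$. Taking $f(v)=v_i$ and $f(v)=v_iv_j$ gives the two equalities in Eq. (10).

### 2.2 Bounds on the dispersion

By Wick's theorem, every averaged term is a sum over pairings with nonnegative contributions. We refer to this fact as *positivity*.

Keeping only the pairings that do not join $c_{ii}$ to $c_{jj}$ gives $\mathbb E[c_{ii}c_{jj}]\succeq\mathbb Ec_{ii}\,\mathbb Ec_{jj}$. With the two equalities, this proves the upper bound in Eq. (10).

For the lower bound, fix $k,l,q,r\ge0$ and consider the following term of $c_{ij}^2$:

$$\sum_{a,b}(W^{k+q})_{ia}(W^{l+q})_{ja}(W^{k+r})_{ib}(W^{l+r})_{jb}\,D_aD_b.$$

Expand the four factors as paths, and pair their edges in order as follows:

- the first $k$ edges of paths 1 and 3;
- the first $l$ edges of paths 2 and 4;
- the last $q$ edges of paths 1 and 2;
- the last $r$ edges of paths 3 and 4.

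All four paths must change partners at a common vertex $v$. The contribution is

$$\sum_v(S^k)_{iv}(S^l)_{jv}(S^qD)_v(S^rD)_v.$$

Distinct quadruples give distinct pairings, and their contributions sum to $\Theta_{ij}$. This proves Theorem 3. ∎

Write $u^{(k)}=B^k\Gamma D$. Positivity and Eq. (S4) also give

$$\mathbb E(W^k\xi)_i^2\le\mathbb Eu_i^{(k)}.\tag{S5}$$

Han [14] obtains a related reduction from pairs of paths to single paths by counting Euler trails.

## 3. Critical regime of a cortical sheet

In this section $K$ is large, and $C$ denotes absolute constants that may change from line to line. The distance between two neurons is the graph distance between their columns.

### 3.1 Random-walk representation

Let $Z$ be the walk with transition matrix $p$, and let $\mathbf E$ denote averages over walks. The average of $u^{(k)}$ over column $a$ is

$$\bar u_a^{(k)}=\lambda^{2k}\,\mathbf E\prod_{\tau=0}^kV_{Z_\tau},\qquad Z_0=a.\tag{S6}$$

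The $V_b$ are independent with law $\chi_K^2/K$. If the walk visits $b$ exactly $\ell(b)$ times, the product has mean

$$\omega(\ell)=\prod_b\prod_{0\le j<\ell(b)}\Big(1+\frac{2j}K\Big),\qquad 1\le\omega(\ell)\le e^{2R/K},\tag{S7}$$

where $R=\sum_b\binom{\ell(b)}2$ counts self-intersections. For a second, independent walk, $I=\sum_b\ell(b)\ell'(b)$ counts mutual intersections. We write $R_n$ and $I_n$ when each walk has $n$ positions.

The estimates below are applied only to walks much shorter than the side of the torus, so we may prove them on $\mathbb Z^2$. There $p_\tau(r)\le C/(\tau+1)$ [18]. The following lemma uses the standard dyadic method of Varadhan and Le Gall; see [19].

**Lemma.** *There is $\theta\in(0,1]$ such that $\mathbf Ee^{\theta I_n/n}\le2$ and $\mathbf Ee^{\theta R_n/n}\le2n$, for all $n$ and all starting points.*

*Proof.* For $1\le k\le n$, put $G=\sum_\tau e^{-k\tau/n}p_\tau$. Then

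$$\|G\|_2^2=\sum_\tau(\tau+1)e^{-k\tau/n}p_\tau(0)\le Cn/k.$$

Ordering the visiting times gives

$$\mathbf E\prod_{i=1}^k\ell(b_i)\le e^k\sum_\pi\prod_{i=1}^kG(b_{\pi(i)}-b_{\pi(i-1)}),$$

where $\pi$ runs over permutations and $b_{\pi(0)}=Z_0$. By Cauchy–Schwarz in $(b_1,\dots,b_k)$,

$$\mathbf EI_n^k\le e^{2k}(k!)^2\|G\|_2^{2k}\le k!\,(Cn)^k.$$

For $k>n$, the final bound follows from $I_n\le n^2$. Hence $\mathbf Ee^{\theta_0I_n/n}\le2$ for some $\theta_0\in(0,1]$.

Let $n=2^h$. For $1\le q\le h$, divide time into $2^{q-1}$ equal intervals, and let $R^{(q)}$ count the intersections between the two halves of each interval. Then $R_n=\sum_qR^{(q)}$. The intervals contribute independently. After reversing the first half and conditioning on the middle step, each contribution is a copy of $I_{n/2^q}$. Thus

$$\mathbf Ee^{\theta_02^qR^{(q)}/n}\le2^{2^{q-1}}.$$

Hölder's inequality with exponents $2^q$ gives $\mathbf Ee^{\theta_0R_n/n}\le\sqrt n$. For general $n$, round up to a power of two and take $\theta=\theta_0/2$. ∎

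Put $\kappa=\theta/32$. For $n\le\kappa K$, the lemma and Jensen's inequality give

$$\mathbf Ee^{32I_n/K}\le2,\quad \mathbf Ee^{32R_n/K}\le K^{n/(\kappa K)},\quad \|I_n\|_4\le Cn,\quad\|R_n\|_4\le Cn\log K.\tag{S8}$$

Combining Eqs. (S5)–(S8), we obtain for every row $i$

$$\mathbb E\sum_j(W^k)_{ij}^2\le K\lambda^{2k},\qquad k+1\le\kappa K.\tag{S9}$$

### 3.2 Stability and self-averaging dispersion

We prove Theorem 4(i) with $\alpha_+=200/\kappa$ and any $A\ge20$. Let $m=\lceil20\log N/\epsilon\rceil$. Then

$$4m\le\kappa K,\qquad\lambda^{2m}\le N^{-20},\qquad K^{n/(\kappa K)}\le e^{\epsilon n/2}.$$

*Truncation.* Put $G_m=\sum_{k<m}W^k$ and $\tilde c=G_mG_m^{\mathrm T}$. Equation (S9) gives $\mathbb E\|W^m\|^2\le N^{-18}$ and $\mathbb E\operatorname{tr}\tilde c\le m^2NK\le N^2$. With probability tending to one,

$$\|W^m\|\le N^{-8},\qquad\operatorname{tr}\tilde c\le N^3.$$

On this event $\rho(W)<1$. Since $(1-W)^{-1}=(1-W^m)^{-1}G_m$, we also have $\|c-\tilde c\|\le3N^{-5}$ and $|c_{ij}^2-\tilde c_{ij}^2|\le9N^{-2}$. It therefore suffices to prove Eq. (11) for $\tilde c$.

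*Mean variance.* By positivity, $\mathbb E\tilde c_{ii}$ lies between the partial sums of the series $\mathbb Eu_i$ over orders below $m/2$ and below $m$. Thus

$$\sum_{k<m/2}\lambda^{2k}\le\mathbb E\tilde c_{ii}\le\sum_{k<m}\lambda^{2k}K^{(k+1)/(\kappa K)}.$$

Both sides equal $\epsilon^{-1}+O\big(\log K/(K\epsilon^2)\big)$.

*Mean square covariance.* Let the columns of $i$ and $j$ differ by $r\ne0$. Then $\Theta_{ij}=\epsilon^{-2}[(1-S)^{-2}]_{ij}$ is the main term in Eq. (11).

The expectation $\mathbb E\tilde c_{ij}^2$ contains every Wick term of $\mathbb Ec_{ij}^2$ of order below $m/2$, and none of order $2m$ or more. The part of $\Theta_{ij}$ of order $n$ is at most $(n+1)^3\lambda^{2n}$. Theorem 3 therefore gives

$$\mathbb E\tilde c_{ij}^2\ge\Theta_{ij}-CN^{-5}\epsilon^{-4}.$$

For the upper bound, symmetry within columns lets us replace $u_i$ and $u_j$ by their column averages. Theorem 3 and Eq. (S6) give

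$$\mathbb E\tilde c_{ij}^2\le\frac12\sum_{k+l<2m}\lambda^{2(k+l)}\,\mathbf E\big[\omega(\ell+\ell')-\omega(\ell)\omega(\ell')\big],$$

where the walks start from the two columns and take $k$ and $l$ steps.

Equation (S7) implies $\omega(\ell+\ell')\le\omega(\ell)\omega(\ell')e^{2I/K}$. With $T=2(R+R'+I)/K$, the bracket is at most

$$\frac{2I}Ke^T\le\frac2K\big(I+ITe^T\big).$$

Since $\mathbf EI=\sum_{\tau\le k,\,\tau'\le l}p_{\tau+\tau'}(r)$, the first term contributes exactly $\Theta_{ij}$ when summed over all $k,l$. For the second term, put $n=k+l+1$. Hölder's inequality and Eq. (S8) give

$$\mathbf E[ITe^T]\le\|I\|_4\|T\|_4\|e^T\|_2\le\frac{Cn^2\log K}Ke^{\epsilon n/2}.$$

There are $n$ pairs $(k,l)$ for each $n$. Hence

$$\mathbb E\tilde c_{ij}^2\le\Theta_{ij}+\frac{C\log K}{K^2}\sum_nn^3e^{-\epsilon n/2}\le\Theta_{ij}+\frac{C\log K}{K^2\epsilon^4}.$$

*Self-averaging.* For $k<4m$ and $i$ in column $a$, we have $u_i^{(k)}\le K\bar u_a^{(k)}$. Jensen's inequality and Eq. (S8) give

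$$\mathbb E(u_i^{(k)})^4\le K^4\,\mathbf E\,\omega(4\ell)\le K^4\,\mathbf Ee^{16(2R+k+1)/K}\le2K^5.$$

Using Cauchy–Schwarz, positivity and Eq. (S4) with $f(v)=v_i^4$, we get for all $i,j$

$$\mathbb E\tilde c_{ij}^4\le\mathbb E\tilde c_{ii}^4\le\mathbb E(G_m\xi)_i^8\le(4m)^4\cdot2K^5\le K^{10}.$$

The entry $\tilde c_{ij}$ depends only on rows of $W$ within distance $m$ of $i$ or $j$. Group the terms of each empirical average by the column of $i$. Each of the $L^2$ groups is then independent of all but $CK^2$ others. Both averages have variance at most $CK^{12}/L^2\le CK^{-7}$. With probability tending to one they lie within $K^{-2}$ of their means, which proves Eq. (11). ∎

The local central limit theorem [18] states that, uniformly in $r\in\mathbb Z^2$,

$$n\,p_n(r)=\frac5{4\pi}e^{-5|r|^2/(4n)}+o(1).$$

Terms with $n\ge L/2$ are negligible in Eq. (11). Setting $\tau=\epsilon n$ and using dominated convergence yields Eq. (12).

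### 3.3 Instability from rare patches

Equation (9) only detects the parity of the number of unstable real modes, so it cannot give a probability above one half. We therefore apply it on a small torus, convert the unstable mode into a large trace, and use the locality of traces. Bounding eigenvalues from below through fluctuations of a trace follows an idea of Han [14].

We need three classical results.

- **Weyl's inequality** [20]. The product of the $n$ largest eigenvalue moduli of a matrix is at most the product of its $n$ largest singular values.
- **Turán's second main theorem** [21, Ch. 5], in weakened form. For $z_1,\dots,z_n\in\mathbb C$ and an integer $m_0\ge0$, some integer $m\in(m_0,m_0+n]$ satisfies $|\sum_jz_j^m|\ge(8e(m_0+n))^{-n}\max_j|z_j|^m$.
- **The Kolmogorov–Rogozin inequality** [22]. Let $Q(\zeta)=\sup_x\mathbb P(x\le\zeta\le x+h)$ for a fixed $h>0$. Independent real variables satisfy $Q(\sum_\nu\zeta_\nu)\le C\big(\sum_\nu(1-Q(\zeta_\nu))\big)^{-1/2}$.

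Rescale to $\lambda=1$ and put $t=\alpha_-\log N/K$. We choose $\alpha_-$ small and then $A$ large. Thus $t\le\alpha_-$ is small, while $Kt\ge\alpha_-A\log K$ is a large multiple of $\log K$. Since $(1-t)(1+t)^2\ge1$, it suffices to find an eigenvalue with real part above $1+t$.

Each $K\times K$ block of $W$ has squared Frobenius norm at most $K$, except with probability $e^{-K^2}$. On any torus with at most $e^K$ neurons, it follows that

$$\mathbb P(\|W\|>K)\le5e^{K-K^2}.\tag{S10}$$

Steps 1–3 take place on an auxiliary torus of side $L'=K^{11}$, with $N'=K^{23}\le N$ neurons.

**Step 1: a real outlier.** We show that, for an absolute constant $C_1$ independent of $\alpha_-$,

$$\mathbb P(W\text{ has a real eigenvalue}\ge1+3t)\ge q:=e^{-C_1Kt}.\tag{S11}$$

By Eq. (9) applied to $W/(1+3t)$, this probability is at least $\frac12\mathbb P(\rho(B)\ge1+7t)$.

Take a square $\Lambda$ of side $\lceil t^{-1/2}\rceil$, and let $v$ be its normalized lowest Dirichlet sine mode. Then $v_a^2\le4t$ and $\langle v,pv\rangle\ge1-Ct$. The nonzero eigenvalues of $B$ are those of $V^{1/2}pV^{1/2}$. Testing with $V^{-1/2}v$ gives

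$$\rho(B)\ge\frac{1-Ct}{\Sigma},\qquad\Sigma=\sum_a\frac{v_a^2}{V_a}.$$

Let $\bar V$ be the average of $V_a$ over $\Lambda$. Both $\Sigma$ and $\bar V$ have mean $1+O(1/K)$ and variance $O(t/K)=O(t^2)$. Hence $\Sigma\bar V\le1+Ct$ with probability at least $1/2$.

The product $\Sigma\bar V$ depends only on the ratios of the gamma variables $V_a$, so it is independent of $\bar V$. Moreover, $\bar V$ has law $\chi_n^2/n$ with $n\le4K/t$. By Stirling's formula, its density at $1+s$ is at least $C^{-1}\sqrt n\,e^{-ns^2/4}$ for $0\le s\le2$. Integrating over an interval of length $n^{-1/2}$ gives

$$\mathbb P(\bar V\ge1+\delta)\ge C^{-1}e^{-n\delta^2},\qquad0\le\delta\le1.$$

Take $\delta$ to be a sufficiently large absolute multiple of $t$. On the intersection of the two independent events, $\rho(B)\ge1+7t$. This proves Eq. (S11).

**Step 2: few outliers.** Call an eigenvalue an *outlier* if its modulus exceeds $1+2t$. Let $k=\lfloor\kappa K/2\rfloor$, and call neuron $i$ *bad* if row $i$ of $W^k$ has norm above $K^{-2}(1+t)^k$. By Eq. (S9), for large $A$,

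$$N'\,\mathbb P(i\text{ is bad})\le K^{28}(1+t)^{-2k}\le e^{-\kappa Kt/4}.$$

Neurons at mutual distance above $2k$ are bad independently, and at most $K^3$ neurons lie within distance $2k$ of a given one. If more than $hK^3$ neurons are bad, we can therefore select $h$ of them at mutual distance above $2k$. This has probability at most $e^{-h\kappa Kt/4}\le q/4$, for a suitable absolute integer $h$.

Set the bad rows of $W^k$ to zero. Each column of the resulting matrix has at most $K^3$ nonzero entries, so Cauchy–Schwarz bounds its norm by $(1+t)^k$. In particular, with probability at least $1/2$ there is no bad neuron and no outlier.

Now suppose that $\|W\|\le K$ and at most $hK^3$ neurons are bad. All singular values of $W^k$ are at most $K^k$, and all but $hK^3$ of them are at most $(1+t)^k$. If there are $n$ outliers, Weyl's inequality gives

$$(1+2t)^{kn}\le K^{khK^3}(1+t)^{kn}.$$

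Since $t\ge1/K$, this implies $n\le K^5$. By Eqs. (S10) and (S11), with probability at least $q/2$ there are at most $K^5$ outliers and one of them is real and at least $1+3t$.

**Step 3: one row can change a trace.** Define

$$T_m=\operatorname{tr}(W+K^3)^m,\qquad M_m=N(K^3+1+2t)^m,$$

where $N$ is still the size of the original sheet. Eigenvalues that are not outliers contribute at most $M_m$ to $|T_m|$.

On the event from Step 2, apply Turán's theorem to the outliers shifted by $K^3$, with $m_0=K^{10}$. The loss is a factor $e^{-CK^5\log K}$, whereas

$$\Big(\frac{K^3+1+3t}{K^3+1+2t}\Big)^m\ge e^{K^6/2}.$$

Since $N\le e^K$, some $m\in(K^{10},K^{10}+K^5]$ satisfies $|T_m|\ge4N'M_m$. We can thus fix one deterministic $m$ for which this holds with probability at least $q/(2K^5)$.

An independent copy of $W$ has $|T_m|\le M_m$ with probability at least $1/2$. Pass from one matrix to the other by replacing one row at a time. On the intersection of the two events, some replacement changes $T_m$ by at least $3M_m$. By symmetry, the change $\delta_iT_m$ caused by resampling any given row $i$ satisfies

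$$\mathbb P\big(|\delta_iT_m|\ge3M_m\big)\ge q':=\frac q{4K^{28}}.\tag{S12}$$

This change is a sum over closed paths through $i$ of length at most $m\ll L'$. It has the same law on the original sheet.

**Step 4: many independent chances.** On the original sheet, choose $n=\lfloor L/L'\rfloor^2$ neurons at mutual distance at least $L'$, and condition on all other rows. A closed path of length at most $m$ meets at most one chosen neuron. Hence $T_m$ is a constant plus a sum of conditionally independent variables $\zeta_\nu$, one for each chosen row.

Let $\eta_\nu$ be the conditional probability that resampling row $\nu$ changes $\zeta_\nu$ by at least $3M_m$. For intervals of length $2M_m$, we have $1-Q(\zeta_\nu)\ge\eta_\nu/2$. The Kolmogorov–Rogozin inequality gives

$$\mathbb P\big(|T_m|\le M_m\mid\text{other rows}\big)\le C\Big(\sum_\nu\eta_\nu\Big)^{-1/2}.$$

The $\eta_\nu$ lie in $[0,1]$ and depend on disjoint sets of weights. The variance of their sum is therefore at most its mean. By Eq. (S12), this mean is at least

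$$nq'\ge\tfrac1{16}N^{1-C_1\alpha_-}K^{-51}.$$

It diverges if $C_1\alpha_-\le1/2$ and $A>102$. Consequently $\mathbb P(|T_m|\le M_m)\to0$.

Finally, suppose that $\|W\|\le K$ and every eigenvalue $z$ has $\operatorname{Re}z\le1+t$. Then

$$|z+K^3|^2\le K^6+2K^3(1+t)+K^2\le(K^3+1+2t)^2,$$

so $|T_m|\le M_m$. Together with Eq. (S10), this shows that an eigenvalue with real part above $1+t$ exists with probability tending to one. Theorem 4(ii) follows. ∎
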